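# Non-Uniform Buy-at-Bulk Network Design for Arbitrary Sub-Additive Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**

In buy-at-bulk network design the cost of an edge is a sub-additive function of its load. Logarithmic approximations are known in two incomparable settings. In one, the edges have different cost functions and the load is a sum of demands. In the other, the cost functions are proportional and the load is any monotone sub-additive function of the set of pairs using the edge. We show that a poly-logarithmic ratio needs neither restriction.

For $h$ pairs in an undirected graph, with a separate monotone sub-additive cost function on each edge and one monotone sub-additive load function given by a value oracle, we obtain a randomized $O(\log^3 h)$-approximation. This covers the non-uniform versions of single-path robust network design, multicast, and data aggregation. The ratio improves to $O(\log^2 h)$ if the load is fractionally sub-additive and the loads of single pairs are polynomially related. If nodes also have opening costs, we obtain $O(\log^5 h)$. If nodes charge for their load, the problem becomes Label-Cover-hard, in contrast to the additive case.

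## 1 Introduction

The cost of a communication network is shaped by two kinds of savings. Capacity is cheaper per unit when bought in quantity, at prices that vary from link to link. In addition, connections that share a link often need less capacity together than apart, because they peak at different times or carry the same data. The non-uniform buy-at-bulk problem of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [4] models the first effect, but assumes that demands add up. We study both effects together.

Formally, the input is an undirected graph $G=(V,E)$ on $n$ nodes and $h\ge 2$ pairs $s_1t_1,\dots,s_ht_h$. Each edge has a monotone sub-additive cost function $f_e:\mathbb R^+\to\mathbb R^+$ with $f_e(0)=0$. There is also a *load function* $g:2^{[h]}\to\mathbb R^+$, by which we mean a monotone function with $g(\emptyset)=0$ and $g(S\cup S')\le g(S)+g(S')$. All functions are given by value oracles. A routing consists of an $s_i$–$t_i$ path $P_i$ for each $i$. We seek to minimize its *value*
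$$\sum_{e\in E} f_e\big(g(S_e)\big),\qquad S_e=\{i: e\in P_i\}.$$
We call this problem SMC (Sub-additive load Multi-Commodity Buy-at-Bulk). An additive $g$ gives the edge-weighted problem of [4]. Other choices give the following problems.

- **Robust network design** [20]. Traffic varies in a polytope $\mathcal D\subseteq\mathbb R_+^h$ over which one can optimize efficiently, and each pair keeps one path. Here $g(S)=\max_{\delta\in\mathcal D}\sum_{i\in S}\delta(i)$. We call such a $g$ *polyhedral*. The hose model is an example.
- **Multicast and aggregation** [2, 14]. Here $g(S)$ is the total rate of the distinct streams requested by $S$, or their joint entropy.
- **Two-stage stochastic Steiner forest** with listed scenarios and unrelated first- and second-stage prices $c_e,\ell_e$ (see [11] for trees). Each scenario has its own pairs, $g(S)$ is the total probability of the scenarios meeting $S$, and $f_e(y)=\min\{c_e,\ell_e y\}$.

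A single algorithm handles all of them.

**Theorem 1.1** *SMC has a randomized polynomial time $O(\log^3 h)$-approximation algorithm.*

The algorithm is combinatorial, and its ratio is independent of $n$ and of the numbers in the input. Throughout, ratios and running times are in expectation.

A load function is *fractionally sub-additive* if $g(S)\le\sum_j\alpha_j g(S_j)$ whenever $\alpha\ge0$ and $\sum_{j:i\in S_j}\alpha_j\ge1$ for all $i\in S$. Polyhedral functions have this property. They include all monotone submodular functions, and hence all the examples above. Let $\delta_i=g(\{i\})$, and let $D$ be the ratio of the largest to the smallest positive $\delta_i$.

**Theorem 1.2** *If $g$ is fractionally sub-additive, the same algorithm has ratio $O(\log h\cdot\log(hD))$.*

In the problem NSMC each node $v$ also has an opening cost $c_v$, paid once if any path visits $v$. With additive $g$ this captures the node-weighted problem of [4] up to a constant factor, since the node lengths in its two-cost form can be moved to the incident edges.

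**Theorem 1.3** *NSMC has a randomized polynomial time $O(\log^5 h)$-approximation algorithm.*

The method also allows edges to charge for several loads at unrelated rates.

**Theorem 1.4** *Fix a constant $q$. Given polyhedral load functions $g_1,\dots,g_q$ and integers $0\le\ell^j_e\le L$, the problem of minimizing $\sum_e\sum_j\ell^j_e\,g_j(S_e)$ has a randomized polynomial time $O(\log h\cdot\log^{2q}(nL))$-approximation algorithm.*

Two further extensions are out of reach. The node costs in Theorem 1.3 cannot depend on the load, and the functions in Theorem 1.4 cannot be arbitrary load functions.

**Theorem 1.5** *(a) Given node prices $p_v\ge 0$, consider minimizing $\sum_v p_v\,g(\{i:v\in P_i\})$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no deterministic polynomial time algorithm has ratio $2^{\log^{1-\epsilon}n}$ for any fixed $\epsilon>0$, even when $g$ is polyhedral.*

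*(b) On two parallel edges with costs $g_1(S_{e_1})$ and $g_2(S_{e_2})$, where $g_1,g_2$ are arbitrary load functions, every algorithm making polynomially many value queries has ratio $\Omega(\sqrt h/\log h)$.*

### 1.1 Related Work

For additive loads, [4] obtained the first poly-logarithmic ratio, $O(\log^4h)$, using junction trees. Kortsarz and Nutov [16] improved it for polynomial demands, and Chekuri and Jain [5] bounded the integrality gap. Gholami and Hajiaghayi [9] recently achieved $O(\log h)$, which is tight when nodes have costs. We do not improve the additive case. These algorithms use the fact that, once fixed costs are paid, the objective is a weighted sum of path lengths. For a general $g$ it is not.

In the *uniform* case, where all $f_e$ are multiples of one function, tree embeddings [1, 8] give $O(\log n)$ for every load function; see also [2, 12, 14]. This requires a single underlying metric. Haeupler, Hershkowitz and Zuzic [13] add a hop bound to the uniform model and obtain bicriteria guarantees.

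The closest earlier result is by Gupta, Hajiaghayi and Kumar [11], who extended the techniques of [4] to two-stage stochastic Steiner tree with non-uniform inflation. We know of no earlier poly-logarithmic ratio for SMC with a general polyhedral or submodular load. Table 1 compares the bounds.

| Costs | Additive load | Sub-additive load |
|---|---|---|
| Uniform, on edges | $O(\log h)$ [9] | $O(\log n)$ [1, 8] |
| Non-uniform, on edges | $O(\log h)$ [9] | $O(\log^3h)$ * |
| Also node opening costs | $\Theta(\log h)$ [9] | $O(\log^5h)$ * |
| Also load-dependent node costs | $\Theta(\log h)$ [9] | $2^{\log^{1-\epsilon}n}$-hard * |

Table 1: Approximability of buy-at-bulk problems. Starred entries are proved here.

Several of our tools come from earlier work. Lemma 2.1 is the partitioning argument of [3, 8]. Section 3 uses a variant of the random shifts of Miller, Peng and Xu [19]. The fact that distances to shifted centers telescope over scales, used for Theorem 1.2, is due in the one-metric setting to Czumaj and Davies [7] and to Kyng, Probst Gutenberg and Rieder [17]. Our test on the load of a ball is in the spirit of Mettu and Plaxton [18], and alternating between fixed and incremental cost goes back to Guha, Meyerson and Munagala [10]. Section 5 resembles [9] in combining set cover with a packing at each cost level.

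**Organization:** Section 2 sets up notation and outlines the approach. Section 3 constructs the junctions. Section 4 proves Theorems 1.1 and 1.2. Sections 5, 6 and 7 prove Theorems 1.3, 1.4 and 1.5, and Section 8 lists open problems.

## 2 Preliminaries

Logarithms are to base 2. A pair with $\delta_i=0$ changes no load and can be routed arbitrarily in SMC. In NSMC all such pairs can be connected separately at cost $O(\log h)\mathrm{OPT}$, by [9] with zero lengths. So we assume that all $\delta_i>0$.

By attaching free leaves we make the $2h$ end points distinct. They form the set $T$ of *terminals*. The mate of a terminal $s$ is $\bar s$, and $\delta_s$ is the load of its pair. For $X\subseteq T$, we write $g(X)$ for the load of the set of pairs with an end in $X$.

As in [4], we pass to a *two-cost* problem. For each $\mu\in\{2^j\delta_i: i\in[h],\,0\le j\le\log h\}$, create a parallel copy of $e$ with *cost* $c=f_e(\mu)$ and *length* $\ell=f_e(\mu)/\mu$. Sub-additivity gives $f_e(y)\le c+\ell y$ for all $y$. Every non-zero value $y$ of $g$ lies in $[\mu,2\mu]$ for some such $\mu$, and for that copy $c+\ell y\le3f_e(y)$. Merging copies does not increase the value, because $f_e\circ g$ is sub-additive. So, losing a factor of 3, we may minimize
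$$\sum_{e:S_e\ne\emptyset}\big(c_e+\ell_e\,g(S_e)\big).$$

Let $\Delta=\max_i\min_P\,(c(P)+\delta_i\ell(P))$, where $P$ ranges over $s_i$–$t_i$ paths. Routing each pair on its best path shows that $\Delta\le\mathrm{OPT}\le h\Delta$. The case $\Delta=0$ is trivial. Otherwise we scale $c$ and $\ell$ together so that
$$\Delta=h,\qquad h\le\mathrm{OPT}\le h^2. \tag{1}$$

Fix an optimum routing, and let $H$ be the union of its paths. For $e\in H$, let $y_e$ be its load and let $\mathrm{val}(e)=c_e+\ell_ey_e$. Both extend to edge sets by summation. We write $\ell_H$ for distance in $H$ under $\ell$. Powers of two may have negative exponents.

**Lemma 2.1** *There are sets $F_B\subseteq E(H)$, one for each power of two $B$, such that $\sum_B B\,y(F_B)=O(\log h)\mathrm{OPT}$ and the component of any terminal $s$ in $H-F_B$ lies within $\ell_H$-distance $B$ of $s$.*

**Proof.** Order $T$ at random and pick $\beta$ uniformly in $[1/4,1/2)$. For each $B$, label every node by the first terminal within $\ell_H$-distance $\beta B$, or by a blank if there is none. Let $F_B$ consist of the edges whose ends have different labels. Terminals are never blank, so the distance bound holds.

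Suppose $e\in F_B$, and let $u$ be the first terminal within $\beta B$ of an end of $e$. Then $\beta B$ lies in the interval $I_u$ between the distances from $u$ to the two ends, which has length at most $\ell_e$. Also, $u$ precedes all other terminals that are at least as close to $e$. For the $j$th closest terminal this has probability at most $1/j$, independently of $\beta$. Since $\sum_B B\Pr[\beta B\in I_u]\le4\ell_e$, we get $\sum_BB\Pr[e\in F_B]=O(\log h)\ell_e$. Multiply by $y_e$, sum over $e$, and fix an outcome no worse than the mean. □

### 2.1 Overview of Algorithmic Ideas

A *scale* $(A,B)$ specifies a unit of cost and a unit of length, and so defines the metric with edge weights $c_e/A+\ell_e/B$. At each scale every terminal has a *junction*, chosen at random without regard to $g$. A terminal travels through its junctions along a sequence of scales. Moving a set $X$ of terminals between two consecutive junctions costs about $A+Bg(X)$.

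The main task is to choose the sequences. We increase $A$ when the terminals in a small ball have load at least $A/B$, and increase $B$ otherwise. We show that for *every* set $X$ of terminals reaching a scale, $A+Bg(X)$ can be charged to the part of the optimum near $X$. It then does not matter how the junctions split and merge groups of terminals. It remains to show that few junctions serve the neighborhood of any one node.

## 3 Random Junctions

Metrics may take the values $0$ and $\infty$. Draw independent exponential variables $\xi_u$ of mean 1 for $u\in T$. The same variables are used for all metrics. For a metric $d$ on $V$ and a node $x$, put
$$m_d(x)=\min_{u\in T}\xi_u2^{d(x,u)},\qquad Z_d(x)=\sum_{u\in T}2^{-d(x,u)}.$$
When $Z_d(x)>0$, the product $Z_d(x)m_d(x)$ is exponential with mean 1.

The *junction* $\pi_d(s)$ of a terminal $s$ is the terminal attaining $m_d(s)$. Attaining it within a factor of 2 changes only constants below, so an implementation needs only the integers $\lfloor\log\xi_u\rfloor$. Since $m_d(s)\le\xi_s$,
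$$d(s,\pi_d(s))\le\kappa:=\log\big(\max_u\xi_u/\min_u\xi_u\big).$$
A union bound gives $\Pr[\kappa>t]\le4h^22^{-t}$, so $\mathbf E[\kappa^2]=O(\log^2h)$.

Fix a constant $\rho$. We take $\rho=70$ except in Section 6. Define
$$J_d(x)=\{\pi_d(s): s\in T,\ d(x,s)\le\rho\}.$$
Whether this set is empty does not depend on $\xi$. If it is non-empty, then $2^{-\rho}\le Z_d(x)\le2h$, and the triangle inequality gives
$$\xi_u2^{d(x,u)}\le2^{2\rho}m_d(x)\quad\text{for all }u\in J_d(x). \tag{2}$$
In the next three lemmas the metrics and the node $x$ are fixed, and we drop $x$ from the notation.

**Lemma 3.1** *If $d_1\ge\dots\ge d_r$ and $0<Z_{d_r}\le2Z_{d_1}$, then $\mathbf E\big[|\bigcup_jJ_{d_j}|^4\big]=O(1)$.*

**Proof.** Let $\zeta=Z_{d_1}m_{d_1}$. Let $Y(t)$ count the terminals $u$ with $\xi_u\le t\,2^{2\rho-d_r(x,u)}/Z_{d_1}$. By (2), and since $d_r\le d_j$ and $m_{d_j}\le m_{d_1}$, the union has size at most $Y(\zeta)$.

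For fixed $t\ge1$, $Y(t)$ is a sum of independent indicators and has mean at most $2^{2\rho+1}t$. Hence $\mathbf E[Y(t)^8]=O(t^8)$. By Cauchy–Schwarz,
$$\mathbf E[Y(\zeta)^4]\le\sum_{t=1}^\infty\mathbf E[Y(t)^8]^{1/2}\Pr[\zeta\ge t-1]^{1/2}=O(1).\qquad\square$$

**Lemma 3.2** *Let $d_1\ge\dots\ge d_r$ and $d'_1\ge\dots\ge d'_r$. Then*
$$\mathbf E\Big[(\kappa+1)\,\Big|\bigcup_j \big(J_{d_j}\times J_{d'_j}\big)\Big|\Big]=O(\log h\cdot\min\{r,\log h\}).$$

**Proof.** Discard the indices with an empty product. Group the others by the pair $(\lfloor\log Z_{d_j}\rfloor,\lfloor\log Z_{d'_j}\rfloor)$. Both entries are non-decreasing in $j$ and take $O(\log h)$ values, so there are $O(\min\{r,\log h\})$ groups. Lemma 3.1 applies to both chains within a group. By Hölder's inequality, each group contributes $O(\log h)$. □

**Lemma 3.3** *If $d\ge d'\ge d/2$ and $J_d\ne\emptyset$, then*
$$\mathbf E\Big[\sum_{u\in J_d,\,u'\in J_{d'}}d'(u,u')\Big]=O\big(1+\log(Z_{d/4}/Z_d)\big).$$

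**Proof.** Let $d''\in\{d,d'\}$ and $u\in J_{d''}$. Since $d/4\le d''/2$, inequality (2) gives
$$m_{d/4}\le\xi_u2^{d''(x,u)/2}\le2^{2\rho}m_d\,2^{-d''(x,u)/2}.$$
So $d'(x,u)\le4\rho+2\log(m_d/m_{d/4})$, and each term of the sum is at most twice this. Now $\log(m_d/m_{d/4})$ differs from $\log(Z_{d/4}/Z_d)$ by the logarithms of two exponential variables of mean 1. These logarithms have bounded second moments. Hölder's inequality and Lemma 3.1 finish the proof. □

## 4 The Edge-Weighted Problem

### 4.1 The algorithm

A *scale* is a pair $z=(A,B)$ of powers of two with $A\ge1$. Scales are compared coordinate-wise. Let $d_z$ be the shortest path metric for the weights $c_e/A+\ell_e/B$. It is non-increasing in $z$, and doubling one coordinate shrinks it by a factor of at most 2. We write $\pi_z,J_z,Z_z$ for the objects of Section 3 in this metric.

A terminal $s$ is *active* at $z$ if $d_z(s,\bar s)>20$. Let
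$$N_z(s)=\{p\in T:\ d_z(s,p)\le4,\ d_z(p,\bar p)>10\}.$$
An active terminal is *heavy* at $z$ if $B\,g(N_z(s))\ge A$, and *light* otherwise. Let $B_s$ be the power of two with $1/2<B_s\delta_s\le1$.

> **Algorithm Staircase**
>
> 1. Each terminal $s$ starts at the scale $(1,B_s)$. While it is active, it doubles $A$ if it is heavy and doubles $B$ if it is light.
> 2. For each pair, name its ends $s,t$ so that their current scales $(A,B)$ and $z^*=(A^*,B^*)$ satisfy $A\le A^*$ and $B\ge B^*$. Move $s$ until it reaches $z^*$: if $B>B^*$ and $s$ is not active, halve $B$; otherwise double $A$.
> 3. The *itinerary* of the pair lists $s$, the junctions $\pi_z(s)$ at the scales visited by $s$ in order, the junctions $\pi_z(t)$ at the scales visited by $t$ in reverse order, and $t$.
> 4. For terminals $u,u'$, let $S_{uu'}$ be the set of pairs in whose itineraries they are adjacent. Choose a $u$–$u'$ path $P$ minimizing $c(P)+\ell(P)g(S_{uu'})$. Route each pair along its itinerary using these paths, and remove cycles.

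**Lemma 4.1** *The algorithm is well defined. If a terminal $s$ visits $z=(A,B)$, then the following hold.*

1. *$1\le A\le2h^2$ and $1/2<B\delta_s\le2h^2$. In particular, $s$ visits $O(\log h)$ scales.*
2. *If $A>1$, some $p\in\{s,\bar s\}$ with $d_z(s,p)\le40$ is heavy at a scale $(A/2,B')$ with $B'\le B$.*
3. *If $B>B_s$, some $p\in\{s,\bar s\}$ with $d_z(s,p)\le40$ is light at a scale $(A',B/2)$ with $A'\le A$.*
4. *If $B>B_s$, then $d_z(s,\bar s)>10$.*

We call the terminals $p$ in parts 2 and 3 the heavy and light *witnesses*.

**Proof.** If $s$ is heavy at $z=(A,B)$, some $p\in N_z(s)$ has $B\delta_p\ge A/h$. Then (1) gives $10<d_z(p,\bar p)\le h^2/A$. So $A\le h^2$ throughout Step 1. If $s$ is light, then $B\delta_s<A\le h^2$. Hence Step 1 terminates and satisfies part 1. It satisfies parts 2 and 3 with $p=s$.

The two ends of a pair start at the same scale and are active at the same scales. One cannot finish Step 1 above the other in both coordinates, since it would then have been inactive one step earlier. So the naming in Step 2 is possible.

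Step 2 doubles $A$ only when $B=B^*$ or $s$ is active, and either condition implies $A<A^*$. Thus $s$ stays in the rectangle spanned by the two final scales of Step 1 and reaches $z^*$. This proves part 1. Step 2 halves $B$ only when $d_z(s,t)\le20$, so $d_z(s,t)\le40$ throughout. At any scale of the rectangle, the moves of $t$ in Step 1 supply a heavy witness and the moves of $s$ supply a light witness.

For part 4, the pair was active at the start. Its distance therefore exceeds 10 throughout Step 1, and in particular at $z^*$. In Step 2, halving $B$ does not decrease the distance. Doubling $A$ either starts from a distance above 20 or ends at a scale at most $z^*$. □

### 4.2 Counting the links near a node

A terminal $s$ *uses the link* $\lambda=(z,z',u,u')$ in either of two cases:

- $z\le z'$ are two scales that $s$ visits consecutively, in either order, and $u=\pi_z(s)$, $u'=\pi_{z'}(s)$;
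- $z=z'$ is the last scale of $s$, and $u=\pi_z(s)$, $u'=\pi_z(\bar s)$.

We consider only links whose set $X_\lambda$ of users is non-empty, and write $z=(A_\lambda,B_\lambda)$. Given $z$, there are three choices for $z'$. By Lemma 4.1 and (1),
$$\sum_\lambda|X_\lambda|=O(\log h)\mathrm{OPT}. \tag{3}$$

The *span* $\sigma_\lambda=d_{z'}(u,u')$ is at most $K:=2\kappa+20$. Links with the same triple $(A_\lambda,u,u')$ are *siblings*. Let $\theta_\lambda=B_{\min}/B_\lambda\le 1$, where $B_{\min}$ is the least value of $B$ among the siblings of $\lambda$, including $\lambda$ itself. The values $\theta_\lambda$ in one class of siblings sum to at most 6.

**Lemma 4.2** *Both for $\omega_\lambda=\sigma_\lambda$ and for $\omega_\lambda=K\theta_\lambda$, the routing has value at most*
$$4hK+2\sum_\lambda\omega_\lambda\big(A_\lambda+B_\lambda g(X_\lambda)\big).$$

**Proof.** Let $\phi_{uu'}(y)=\min_P(c(P)+\ell(P)y)$, over $u$–$u'$ paths. By sub-additivity of $g$, the value is at most the sum of $\phi_{uu'}(g(S_{uu'}))$ over the non-empty sets $S_{uu'}$. Each $\phi_{uu'}$ is non-negative, monotone and concave, hence sub-additive. So we may cover $S_{uu'}$ by several sets and pay for each separately.

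The step from $s$ to its first junction has a path of cost at most $K$ and length at most $KB_s$. It contributes at most $2K$. A link has a path of cost at most $2A_\lambda\sigma_\lambda$ and length at most $2B_\lambda\sigma_\lambda$, which gives the first bound. For the second, send all users of a class of siblings along the path of a sibling with least $B$. This contributes at most $2KA+2KB_{\min}\sum_\lambda g(X_\lambda)$, where the sum is over the class. □

A link is *near* a node $x$ if $d_z(x,s)\le50$ for some $s\in X_\lambda$. In that case $(u,u')\in J_z(x)\times J_{z'}(x)$. A link is near an edge if it is near one of its ends.

**Lemma 4.3** *For every node $x$ and all $A,B$, both*
$$\mathbf E\Big[K\sum_{\lambda\text{ near }x,\ A_\lambda=A}\theta_\lambda\Big]\qquad\text{and}\qquad\mathbf E\big[K\cdot|\{\lambda\text{ near }x: B_\lambda=B\}|\big]$$
*are $O(\log^2h)$.*

**Proof.** The first sum is at most 6 times the number of distinct pairs $(u,u')$ occurring in it. For each of the three choices of $z'$, apply Lemma 3.2 to the chains obtained by fixing $A$ and increasing $B$. For the second quantity, apply Lemma 3.2 with $r=1$ to each of the $O(\log h)$ values of $A$ and each choice of $z'$. □

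### 4.3 A local lower bound on the optimum

The next lemma is the heart of the analysis. It holds for every outcome of the random choices. Let $E_\lambda$ be the set of edges of $H$ that $\lambda$ is near.

**Lemma 4.4** *For a link $\lambda$ with $z=(A,B)$ and $X=X_\lambda$,*
$$A+Bg(X)\le2|X|+3\,\mathrm{val}(E_\lambda)+B\,y(F_{B/2}\cap E_\lambda).$$
*If $g$ is fractionally sub-additive, the last term can be replaced by $2\,\mathrm{val}(E_\lambda)$.*

**Proof.** *The fixed cost.* If $A=1$ then $A\le|X|$. Otherwise take the heavy witness $p$ of some user, with scale $\hat z=(A',B')\le z$, where $A'=A/2$.

For $\tau\in[4,6)$, the $d_{\hat z}$-ball of radius $\tau$ around $p$ contains every terminal of $N_{\hat z}(p)$ and none of their mates. The edges of $H$ leaving this ball carry all these pairs, so their loads sum to at least $g(N_{\hat z}(p))\ge A'/B'$. Hence the numbers $\min\{1,y_eB'/A'\}$ sum to at least 1 over these edges.

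An edge leaves the ball for a set of radii of measure at most its weight. Integrating over $\tau$,
$$2\le\sum_{e\in E_\lambda}\Big(\frac{c_e}{A'}+\frac{\ell_e}{B'}\Big)\min\Big\{1,\frac{y_eB'}{A'}\Big\}\le\frac{\mathrm{val}(E_\lambda)}{A'}.$$
Here every edge involved has an end within distance 6 of $p$, and so belongs to $E_\lambda$. Thus $A\le\mathrm{val}(E_\lambda)$.

*The incremental cost.* A user with $B=B_s$ contributes at most 1 to $Bg(X)$. Replace every other user by its light witness, which belongs to the same pair. Each witness $p$ is light at a scale $z_p=(A_p,B/2)\le z$. It is within $d_z$-distance 40 of $X$, and $d_z(p,\bar p)>10$ by Lemma 4.1.

Call $p$ *confined* if every path in $H$ that starts at $p$ and has length at most $B/2$ has cost at most $A_p$. Let $W_1$ be the set of confined witnesses and $W_2$ the rest.

Let $p\in W_1$. Every node within $\ell_H$-distance $B/2$ of $p$ is within $d_{z_p}$-distance 2 of it, so $\bar p$ is not such a node. The optimum path of $p$ therefore leaves the component of $p$ in $H-F_{B/2}$, and it does so through an edge of $E_\lambda$. By sub-additivity,
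$$g(W_1)\le y(F_{B/2}\cap E_\lambda).$$
Moreover, the shortest initial part of this path with length above $B/2$ consists of edges of $E_\lambda$. Give weight $2\ell_e/B$ to the set of pairs that the optimum routes on $e$, for each $e\in E_\lambda$. These sets fractionally cover the pairs of $W_1$. If $g$ is fractionally sub-additive, it follows that $Bg(W_1)\le2\,\mathrm{val}(E_\lambda)$.

For $W_2$, view each edge as a segment over which its cost and length are spread uniformly. This changes no distance between nodes. Each $p\in W_2$ starts a path $Q_p$ in $H$, possibly ending inside an edge, of cost exactly $A_p$ and length at most $B/2$. Its weight at scale $z_p$ is at most 2, and it lies in $E_\lambda$.

Scan $W_2$ in non-increasing order of $A_p$. Select $p$ unless it belongs to $N_{z_{p'}}(p')$ for some $p'$ selected earlier. We claim that the paths of the selected witnesses are disjoint. Suppose that $p'$ is selected before $p$ and that $Q_p$ meets $Q_{p'}$. Since $z_p\le z_{p'}\le z$, we get $d_{z_{p'}}(p,p')\le4$ and $d_{z_{p'}}(p,\bar p)>10$. So $p\in N_{z_{p'}}(p')$, a contradiction.

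The sets $N_{z_p}(p)$ of the selected witnesses cover $W_2$, and these witnesses are light. Therefore
$$\tfrac B2\,g(W_2)\le\sum_{p\text{ selected}}\tfrac B2\,g(N_{z_p}(p))\le\sum_{p\text{ selected}}A_p\le c(E_\lambda).$$
Adding the bounds proves the lemma. □

### 4.4 Proofs of Theorems 1.1 and 1.2

By Lemma 4.1, the algorithm makes polynomially many shortest path computations and oracle calls.

**Proof of Theorem 1.1.** Substitute Lemma 4.4 into Lemma 4.2 with $\omega_\lambda=K\theta_\lambda$, and take expectations. By (3), the terms $4hK$ and $|X_\lambda|$ contribute $O(\log^2h)\mathrm{OPT}$.

Summing the first bound of Lemma 4.3 over the $O(\log h)$ values of $A$ shows that each $\mathrm{val}(e)$ has expected coefficient $O(\log^3h)$. By the second bound, each term $By_e$ with $e\in F_{B/2}$ has expected coefficient $O(\log^2h)$. These terms sum to $O(\log h)\mathrm{OPT}$ by Lemma 2.1. The total is $O(\log^3h)\mathrm{OPT}$. □

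**Proof of Theorem 1.2.** Use $\omega_\lambda=\sigma_\lambda$ and the second form of Lemma 4.4. The terms $4hK$ and $|X_\lambda|$ again contribute $O(\log^2h)\mathrm{OPT}$. So it suffices to show, for every node $x$, that
$$\mathbf E\Big[\sum_{\lambda\text{ near }x}\sigma_\lambda\Big]=O(\log h\cdot\log(hD)).$$
Since $d_{4z}=d_z/4$, Lemma 3.3 bounds the contribution of a scale $z$ with $J_z(x)\ne\emptyset$ by $O(1+\log(Z_{4z}(x)/Z_z(x)))$. By Lemma 4.1, the visited scales lie on $O(\log(hD))$ diagonals of constant $A/B$, with $O(\log h)$ scales on each. Along a diagonal, $Z_z(x)$ is non-decreasing and stays in $[2^{-\rho},2h]$ once $J_z(x)$ is non-empty. The logarithms therefore telescope to $O(\log h)$. □

## 5 The Problem with Node Opening Costs

An expensive node of $H$ can be adjacent to many disjoint balls, so Lemma 4.4 fails for NSMC. We instead decide which terminals are heavy by solving a covering problem for each $A$.

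After the two-cost reduction, subdivide the edges so that only nodes have costs and only edges have lengths. Terminals have cost zero. The normalization (1) and Lemma 2.1 are unchanged. Let $k=\lceil\log(8h^2)\rceil\ge5$. Let $\mathcal B$ be the set of powers of two $B$ with $1/2<B\delta_i\le2h^2$ for some $i$.

### 5.1 Choosing the anchors

We construct sets $U_A\subseteq V$ of *anchors* for $A=1,2,4,\ldots\le2h^2$ in turn. Let $c^A_v=0$ if $v\in U_{A'}$ for some $A'<A$, and $c^A_v=c_v$ otherwise. For $z=(A,B)$, let $\tilde d_z$ be the metric with edge weights
$$(c^A_u+c^A_v)/A+\ell_{uv}/B,$$
and put $d_z=\tilde d_z/k$. As before, $s$ is active if $d_z(s,\bar s)>20$.

To construct $U_A$, draw a fresh set of exponential variables, repeating until $\kappa\le k$. Each draw succeeds with probability at least $1/2$. For each $B\in\mathcal B$, partition the terminals active at $z=(A,B)$ into *cells* according to their junctions in $\tilde d_z$ under these variables. Cells have $d_z$-diameter at most 2.

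A node $v$ *covers* a cell $C$ of scale $z$ if some path from $C$ to $v$ has weight at most 10, under the edge weights above with $c^A_v$ counted as zero. If such a node is put in $U_A$, then
$$d_{(2A,B)}(p,v)\le2+10/k\le4\quad\text{for all }p\in C. \tag{4}$$
The *price* of $v$ is $\max\{A,c_v\}$. The *penalty* of $C$ is $Bg(C)$, except that it is infinite if $B\delta_s>h^2$ for some $s\in C$.

**Lemma 5.1** *One can compute $U_A$ in polynomial time so that it covers all cells of infinite penalty, and its price plus the penalties of the uncovered cells is $O(\log h)\mathrm{OPT}$ in expectation. For $A>h^2$ one can take $U_A=\emptyset$.*

**Proof.** We first exhibit a good set $U^*$. Call a node *expensive* if $c_v\ge A$. A *segment* is a path in $H$ that has no expensive node and has cost in $[A,2A)$. Scan the segments in non-decreasing order of length, keeping each one that is node-disjoint from those already kept. Let $U^*$ contain one node of each kept segment and all expensive nodes of $H$. Its price is at most $c(H)\le\mathrm{OPT}$, and it is empty if $A>h^2$.

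Let $s$ lie in a cell of scale $z=(A,B)$ not covered by $U^*$. We claim that every path in $H$ from $s$ of length at most $B$ has cost below $A$. Otherwise take its shortest initial part of cost at least $A$. If this ends at an expensive node, that node covers the cell. If not, it is a segment, and it meets a kept segment of length at most $B$. Both segments have weight at most 5, so the cell is again covered. This proves the claim.

So every node within $\ell_H$-distance $B$ of $s$ is within $\tilde d_z$-distance 3 of it. Since $s$ is active, $\bar s$ is not such a node. Hence $B\delta_s<\mathrm{OPT}\le h^2$, which shows that the cell has finite penalty. Also, the optimum path of $s$ contains an edge of $F_B$ with an end within $\tilde d_z$-distance 3 of $s$.

The penalty of the cell is therefore at most the sum of $By_e$ over the edges of $F_B$ within $\tilde d_z$-distance 3 of it. By Lemma 3.1, each edge is that close to $O(1)$ cells of scale $z$ in expectation. Conditioning on $\kappa\le k$ at most doubles this number. By Lemma 2.1, the expected total penalty is $O(\log h)\mathrm{OPT}$. This settles the case $A>h^2$.

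For $A\le h^2$, solve the linear program
$$\min\ k\sum_v\mathrm{price}(v)x_v+\sum_C\mathrm{penalty}(C)r_C,\qquad r_C+\sum_{v\text{ covers }C}x_v\ge1,\quad x,r\ge0,$$
with $r_C=0$ when the penalty is infinite. The set $U^*$ shows that its expected optimum is $O(\log h)\mathrm{OPT}$.

Cover the cells with $r_C\le1/2$ by the greedy set cover algorithm. On $M$ elements this algorithm pays at most $1+\ln M$ times the price of any fractional cover [6]. Here $M=O(h^2\log h)$ and $2x$ is a fractional cover, so the price is within a constant factor of the first term of the objective. The remaining penalties are at most twice the second term. □

### 5.2 Proof of Theorem 1.3

Open all anchors and treat them as free. Over all $A$, the prices and the uncovered penalties have expected sum $O(\log^2h)\mathrm{OPT}$. Now run Staircase with the metrics $d_z$ and new exponential variables. An active terminal is heavy at $(A,B)$ exactly when its cell is covered by $U_A$.

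A terminal doubles $A$ in Step 1 only if $A\le h^2$, and doubles $B$ only if $B\delta_s\le h^2$. Beyond these bounds, the proofs of parts 1–3 of Lemma 4.1 and of Lemma 4.3 use only two facts: $d_z$ is non-increasing in $z$, and halving $B$ at most doubles it. Both still hold. Lemma 4.2 holds with an extra factor $k$, since a path of $d_z$-weight $\sigma$ between terminals has remaining cost at most $kA\sigma$ and length at most $kB\sigma$.

Condition on the anchors and cells. By (4), the heavy witness shows that a link with $A_\lambda=A>1$ is near a node of $U_{A/2}$. So (3) and Lemma 4.3 give
$$\mathbf E\Big[K\sum_\lambda\theta_\lambda A_\lambda\Big]=O(\log^2h)\Big(\mathrm{OPT}+\sum_AA|U_A|\Big).$$

Next, $B_\lambda g(X_\lambda)$ is at most $|X_\lambda|$ plus twice the penalties of the uncovered cells containing the light witnesses of its users. Such a cell has a scale of the form $(A',B_\lambda/2)$ with $A'\le A_\lambda$, and $\lambda$ is near every terminal of it. Apply the second bound of Lemma 4.3 to one terminal of each cell:
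$$\mathbf E\Big[K\sum_\lambda B_\lambda g(X_\lambda)\Big]=O(\log^2h)\Big(\mathrm{OPT}+\sum_{C\text{ uncovered}}\mathrm{penalty}(C)\Big).$$

Both right-hand sides have expectation $O(\log^4h)\mathrm{OPT}$. Multiplying by $k$ proves the theorem. □

## 6 Several Load Functions

With several loads, we let a linear program choose the scales.

**Proof of Theorem 1.4.** A scale is now a vector $z\in\{0,1,2,4,\dots,2^{\lceil\log nL\rceil}\}^q$. There are $M=O(\log^q(nL))$ scales. The metric $d_z$ has weights $\sum_j\ell^j_e/z_j$, where $0/0=0$ and $a/0=\infty$ for $a>0$. Take $\rho=2q$ and $K=2\kappa+q$.

For pair $i$, form a graph $\Gamma_i$ on $\{s_i,t_i\}\times\{\text{scales}\}$ whose edges are labelled by links:

- If $z'$ raises one coordinate of $z$ to the next value, join $(s,z)$ to $(s,z')$ with label $(z,z',\pi_z(s),\pi_{z'}(s))$.
- If $d_z(s_i,t_i)\le q$, join $(s_i,z)$ to $(t_i,z)$ with label $(z,z,\pi_z(s_i),\pi_z(t_i))$.

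The graph $\Gamma_i$ has $O(M)$ edges. Suppose we choose an $(s_i,0)$–$(t_i,0)$ path in each $\Gamma_i$. Let $X_\lambda$ be the set of pairs using the label $\lambda=(z,z',u,u')$, and define the *price* of the choice as $\sum_\lambda\sum_jz'_jg_j(X_\lambda)$.

Each label has a $u$–$u'$ path in $G$ whose $j$th length is at most $Kz'_j$ for all $j$. Also, $s$ reaches $\pi_0(s)$ for free. So the choice yields a routing of value at most $K$ times its price.

We next exhibit a cheap choice. Follow the optimum path from each end $s$. Let $z(t)$ be the least scale that dominates the length vector of its first $t$ edges. Move in $\Gamma_i$ from $z(t)$ to $z(t+1)$ by single raises. Both ends finish at the same scale, where they are joined.

For a move from $z$ to $z'$ between $z(t)$ and $z(t+1)$, each of the first $t+1$ edges has an end within $d_z$-distance $q$ of $s$. Their $j$th lengths sum to at least $z'_j/2$. The same holds for the joining edge, using the whole path. Fractional sub-additivity now gives
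$$z'_jg_j(X_\lambda)\le2\sum_e\ell^j_e\,g_j(S_e).$$
Here $S_e$ refers to the optimum, and the sum is over edges with an end within $d_z$-distance $q$ of a terminal using $\lambda$. Apply Lemma 3.2 with $r=1$ to each of the $O(M)$ possible pairs $(z,z')$. The price $\Pi$ of this choice then satisfies $\mathbf E[K\Pi]=O(M\log h)\mathrm{OPT}$.

To find a cheap choice, give capacity $x^i_\lambda\ge 0$ to the edges of $\Gamma_i$ labelled $\lambda$, and require a unit $(s_i,0)$–$(t_i,0)$ flow in each $\Gamma_i$. Minimize
$$\sum_\lambda\sum_jz'_j\max_{\delta\in\mathcal D_j}\sum_i\delta(i)\,x^i_\lambda,$$
where $\mathcal D_j$ is the polytope of $g_j$. The ellipsoid method solves this linear program, and its optimum is at most $\Pi$. Every cut separating $(s_i,0)$ from $(t_i,0)$ contains an edge of capacity $\Omega(1/M)$, so some path uses only such edges. These paths have price $O(M)\Pi$. The ratio is $O(M^2\log h)$. □

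## 7 Hardness of Further Extensions

In Min-Rep we are given a bipartite graph on $N$ vertices whose sides are partitioned into groups $L_a$ and $R_b$. The pair $ab$ is a *superedge* if some edge joins $L_a$ to $R_b$. We seek a smallest vertex set that contains, for every superedge $ab$, both ends of an edge between $L_a$ and $R_b$. For any fixed $\epsilon>0$, this problem has no $2^{\log^{1-\epsilon}N}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$ [15].

**Proof of Theorem 1.5(a).** Take a prime $r\in[2N^2,4N^2]$ and identify the indices $b$ with distinct elements of $\mathbb F_r$. A *line* is one of the $r^2$ affine maps $\psi:\mathbb F_r\to\mathbb F_r$. The instance has the following nodes:

- a left copy $(x,\psi)$ of price 1 for each left vertex $x$ and line $\psi$;
- a right copy $(y,\alpha)$ of price $r$ for each right vertex $y$ and $\alpha\in\mathbb F_r$;
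- free sources $s_{a,\psi}$ adjacent to $L_a\times\{\psi\}$, and free sinks $t_{b,\alpha}$ adjacent to $R_b\times\{\alpha\}$.

For each edge $xy$ with $y\in R_b$ and each line $\psi$, join $(x,\psi)$ to $(y,\psi(b))$. For each superedge $ab$ and line $\psi$, create a pair $(a,b,\psi)$ with ends $s_{a,\psi}$ and $t_{b,\psi(b)}$.

Let $g(S)$ be the size of a largest matching among the pairs of $S$. The pairs form a bipartite graph, so $g$ is polyhedral. It is the hose load when every source and sink handles at most one unit.

A Min-Rep solution of size $\sigma$ gives a routing along three-edge paths through the copies of its vertices. The pairs visiting any one copy share an end, so they have load 1. The value is at most $r^2\sigma$.

Conversely, from a routing of value $W$ we recover a solution of size at most $2W/r^2$. If $W>r^2N$, take all vertices. Otherwise, call a pair $(a,b,\psi)$ *stray* if the first right copy on its path belongs to a group $R_{b'}$ with $b'\ne b$. Call a line *bad* if it has a stray pair.

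Fix a right copy $v=(y,\alpha)$ with $y\in R_{b'}$, and fix $b\ne b'$. Every pair $(a,b,\psi)$ whose first right copy is $v$ has $\psi(b')=\alpha$. Two distinct lines that agree at $b'$ differ at $b$. So such pairs from different lines form a matching, and they involve at most as many lines as the load of $v$. Summing over $v$ and $b$, the number of bad lines is at most $NW/r\le r^2/2$.

For a line $\psi$, collect all $x$ for which $(x,\psi)$ is used, and for each $b$ all $y\in R_b$ for which $(y,\psi(b))$ is used. If $\psi$ is not bad, this set is feasible for Min-Rep. Each right copy is counted for $r$ lines, so the sizes of these sets sum to at most $W$. Hence some line that is not bad gives a set of size at most $2W/r^2$. Since $n$ is polynomial in $N$ and $\epsilon$ is arbitrary, the claim follows. □

**Proof of Theorem 1.5(b).** Let $R\subseteq[h]$ be uniformly random and let $\beta=\sqrt h\log h$. For $S\ne\emptyset$ put
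$$g_1(S)=3\beta+\mathrm{median}\{2|S\setminus R|-\beta,\ |S|,\ 2|S\setminus R|+\beta\}.$$
Define $g_2$ in the same way with $R$ complemented. The function $g_1$ is monotone. It is sub-additive because $2\beta\le g_1(S)-2|S\setminus R|\le4\beta$. The same holds for $g_2$. Sending $R$ on the first edge and the rest on the second has value at most $8\beta$.

For any fixed $S\ne\emptyset$, Hoeffding's inequality gives $g_1(S)=g_2(S)=3\beta+|S|$ with probability $1-h^{-\omega(1)}$. Fix the coins of the algorithm and run it with these answers. With probability $1-o(1)$ they are correct for all its queries and for both sides of its output. The output then has value at least $h$. □

## 8 Discussion and Future Work

The main remaining question is whether SMC and NSMC admit an $O(\log h)$-approximation. Such a result would contain both the tree embedding bound for uniform costs and the bound of [9] for additive loads. A first step would be to obtain $O(\log^2h)$ without assuming fractional sub-additivity or a polynomial bound on $D$. We also do not know whether the dependence on $n$ and $L$ in Theorem 1.4 can be removed.
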